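# On the Capacity of Positional Masking and its Implications for Turing-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers obtain word order from positional encodings or from masking. Bhattamishra, Patel and Goyal (2020) proved that either one makes the hard-attention model Turing-complete. Their decoders fetch the input one symbol at a time, and their two proofs use different scoring functions. We ask whether either feature can be removed.

We first show that a masked encoder with no positional encoding can store an input of any length in a single rational coordinate. Over an alphabet of $m$ letters, the least depth at which this is possible is $\ln m+O(1)$. It follows that one read of the encoder suffices for Turing-completeness. With a one-layer encoder, as in the original construction, polynomially many reads are necessary. We then characterize the monotone scalar positional encodings that give Turing-completeness under dot-product attention. The encoding of the original proof is not among them: it cannot even detect two consecutive occurrences of a letter.

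## 1 Introduction

The Transformer (Vaswani et al., 2017) does not process its input sequentially, so order must be supplied separately. Bhattamishra et al. (2020) studied two ways of supplying it, in a model with rational arithmetic and hard attention. Their first construction writes the number $i$ at position $i$ and uses the nonstandard score $-|\langle q,k\rangle|$. Their second uses masking and the ordinary dot product, and recovers each symbol from the difference of two running averages. Both are Turing-complete.

Two questions arise from these proofs. The first concerns the decoder-encoder attention block, which both constructions consult once per input symbol. Could one consultation be enough? With a positional encoding such as $2^{-i}$ it is, because one weighted sum then determines a binary input. However, masking provably cannot generate such weights. Its only source of new denominators is averaging, and an average divides by at most the input length.

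The second question concerns the comparison between the two sources of order. Are they still equally powerful when both use the dot product?

We answer both questions. Our contributions are as follows.

- We determine, up to an absolute additive constant, the depth a masked encoder needs to store its whole input in $r$ coordinates. It is $(\ln m)/r$.
- We deduce that a fixed masked encoder of constant depth, read once, gives Turing-completeness with polynomial overhead.
- We prove that a one-layer masked encoder needs $\Omega(n)$ reads to recognize the copy language. If the decoder-encoder attention is also masked, it needs more than $n^{1/5}$ reads. Both bounds hold at unbounded precision.
- We prove that a monotone scalar encoding gives Turing-completeness under the dot product exactly when a tail of it has distinct sums over sets of equal size. The encodings $i$ and $1/i$ fail.

## 2 Related Work

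**Turing-completeness** of recurrent networks is due to Siegelmann and Sontag (1992), and that of Transformers to Pérez et al. (2019). After Bhattamishra et al. (2020), results without positional encodings were obtained using layer normalization (Merrill and Sabharwal, 2024), restricted input languages (Jiang et al., 2025) and sliding windows (Li et al., 2026). Yin and Gao (2026) treat softmax decoders with vector feedback. With a geometric positional encoding they load the input in one pass. Without an encoding they use polynomially many steps of repeated reading.

**Lossless representations** have also been studied. The closest work is that of Merrill et al. (2022), who pool a binary input into one rational number by giving position $i$ the weight $1/p_i$, where $p_i$ is the $i$-th prime. They supply these weights externally and regard this as unrealistic. We borrow their idea of separating information by prime denominators. Their weights cannot be generated by masking (Lemma B.1), so we construct different ones and compute them inside the network. Madden et al. (2024) and Nikolaou et al. (2025) prove injectivity for generic softmax models with positional embeddings and bounded context. Their arguments rely on analyticity, which hard attention lacks.

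**Techniques** from several papers appear in our proofs. Obtaining $1/i$ from a start symbol is standard (Kazemnejad et al., 2023), as is looking up a position with a unimodal score (Barceló et al., 2024; Strobl et al., 2025). Lemma B.1 is a sharp form of a bit-length estimate like that of Chiang (2025). Counting sums of unit fractions through their prime factors goes back to Bleicher and Erdős (1975). Theorem 4.4 is related to the failure of piecewise linear networks to embed multisets injectively (Amir et al., 2023).

## 3 Definitions and Preliminaries

All weights and activations are rational. The alphabet $\Sigma$ has $m\ge2$ letters, including $\mathtt a$ and $\mathtt b$. A word $s$ of length $n$ is placed between a start marker and an end marker, and occupies positions $1,\dots,N$ with them, where $N=n+2$. We write $s_i$ for the symbol at position $i$, $[P]$ for the indicator of $P$, and $\operatorname{ord}_p$ for the $p$-adic valuation.

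We use three classical facts (Hardy and Wright, 2008, Chapter 22).

- The $k$-th prime is $(1+o(1))\,k\ln k$.
- $\Lambda_N:=\operatorname{lcm}(1,\dots,N)=e^{(1+o(1))N}$.
- $\sum_{p\le x}1/p=\ln\ln x+c+o(1)$ for a constant $c$ (Mertens' theorem).

### 3.1 Transformer Architecture

We follow Bhattamishra et al. (2020), with dot-product scores throughout.

**Attention.** $\operatorname{Att}(q,K,V)$ is the mean of the values whose keys maximize $\langle q,k\rangle$.

**Encoder.** A layer computes
$$a_i=\operatorname{Att}(Qx_i,KX,VX)+x_i,\qquad z_i=O(a_i)+a_i .$$
Here $Q,K,V$ are linear, and $O$ is a feedforward network (FFN) with activation $\sigma(x)=\min(1,\max(0,x))$. Let $f_b$ be the symbol embedding.

- A *masked encoder* has inputs $x_i=f_b(s_i)$, and position $i$ attends only to positions $j\le i$.
- A Transformer with *scalar encoding* $\varphi$ has inputs $x_i=f_b(s_i)+\varphi_i\mathbf e$ for a fixed vector $\mathbf e$. Neither its encoder nor its decoder-encoder attention is masked.

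**Decoder.** From a fixed seed $y_0$, the decoder produces vectors $y_1,y_2,\dots$. Each layer applies decoder-decoder attention, decoder-encoder attention and an FFN, with residual connections. The keys and values of the decoder-encoder attention are linear images of the encoder outputs. This attention is *masked* if step $t$ sees only the first $t+1$ positions, as in the Directional Transformer of Bhattamishra et al. It is *unmasked* if every step sees all positions, as in Vaswani et al.

A word is accepted if a designated coordinate of some $y_t$ equals $1$. A class of Transformers is *Turing-complete* if every recursively enumerable language over $\Sigma$ is accepted by one of its members.

### 3.2 Reads and Summaries

One coordinate of $y_t$ serves as a switch. If it is zero, all decoder-encoder attention blocks return zero at step $t$. Otherwise the step is a *read*. The original model is the case in which the switch is always on.

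An *$r$-dimensional summary* of a masked encoder is a linear image in $\mathbb Q^r$ of its output at the last position. It is *lossless* if it is injective on $\Sigma^n$ for every $n$. Let $L^*(m,r)$ be the least depth of a masked encoder with such a summary.

**Remark.** Weights and width never depend on $n$. Our constructions use one head per layer. Our lower bounds allow any width, any number of heads, and ReLU as well as $\sigma$.

## 4 Primary Results

### 4.1 Capacity and Turing-Completeness Results

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $m\ge2$ and $r\ge1$,*
$$\frac{\ln m}{r}\;\le\;L^*(m,r)\;\le\;\frac{\ln m}{r}+C .$$
*For the encoder giving the upper bound, a word can be recovered from its length and its summary in polynomial time.*

*Proof Sketch.* Activations are bounded, and each layer multiplies their common denominator by $\Lambda_N\approx e^N$ and a constant. This gives the lower bound.

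To match it, we must use almost every prime $p\le N$ and almost every available power of $p$. Applying the running average $t$ times to the indicator of the start marker leaves, at position $p$, a number of $p$-adic valuation exactly $-t$. Each pair $(p,t)$ therefore provides one residue modulo $p$ in which to store symbols. With $K$ averaging layers, these residues hold about $K\sum_{p\le N}\ln p\approx KN$ nats.

Each position must then find its own slot. We show that a constant number of masked layers can do exact arithmetic on positions, identify the primes, and make this assignment. The full proof is in Appendix B. ∎

**Theorem 4.2.** *For each $\Sigma$ there is a masked encoder of depth at most $C+1$ with the following property. Every recursively enumerable language is accepted by this encoder together with a one-layer decoder that makes*

1. *one read, if the decoder-encoder attention is unmasked;*
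2. *$O(\log n)$ reads, all but one returning zero, if it is masked.*

*A Turing machine computation of $T$ steps is simulated in $\operatorname{poly}(n)+O(T)$ decoder steps.*

*Proof Sketch.* The read returns $1/N$ and the summary. Once $N$ is known, the summary lies on a known grid. The FFN can then locate it by binary search, even though the FFN is continuous. See Appendix C. ∎

### 4.2 Analysis of Components

The Directional Transformer of Bhattamishra et al. has one encoder layer and needs $O(n)$ reads. No choice of decoder brings such an encoder close to Theorem 4.2. Let $\mathrm{COPY}=\{uu:u\in\{\mathtt a,\mathtt b\}^*\}$.

**Theorem 4.3.** *Suppose a Transformer with a one-layer masked encoder accepts $\mathrm{COPY}$. For every large $n$ divisible by $4$, some word of length $n$ is accepted only after*

1. *$\Omega(n)$ reads, if the decoder-encoder attention is unmasked;*
2. *more than $n^{1/5}$ reads, if it is masked.*

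*Proof Sketch.* Consider words made of the pairs $\mathtt{ab}$ and $\mathtt{ba}$. A read reveals only a few individual pairs and a few sums of unit fractions. Sums whose denominators have only small prime factors often coincide. Hence some pairs can be reversed without changing the result of any read. See Appendix D. ∎

We now turn to the scoring function. A *coincidence* of $\varphi$ is a pair of disjoint nonempty finite sets $X,Y$ of positions with $|X|=|Y|$ and $\sum_{i\in X}\varphi_i=\sum_{i\in Y}\varphi_i$.

**Theorem 4.4.** *Let $\varphi$ be a computable, strictly monotone sequence of rationals. The following are equivalent.*

1. *Transformers with scalar encoding $\varphi$ are Turing-complete.*
2. *They are Turing-complete with one read.*
3. *One of them accepts $\mathrm{COPY}$.*
4. *For some $i_0$, there is no coincidence among the positions $i\ge i_0$.*

*These conditions fail for $\varphi_i=i^k$, for every integer $k\ne0$. For $\varphi_i=i$, no such Transformer accepts $\Sigma^*\mathtt{bb}\Sigma^*$.*

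*Proof Sketch.* On a fixed input, the encoder outputs are piecewise affine in $\varphi_i$, with a bounded number of pieces. Within a piece, attention sees only counts, sums and extreme positions. Exchanging the two sides of a coincidence preserves all three. See Appendix E. ∎

**Discussion.** The case $\varphi_i=i$ is the encoding in the first construction of Bhattamishra et al. Their score $-|\langle q,k\rangle|$ therefore cannot be replaced by the dot product, whatever the depth or running time. The obstruction is specific to one dimension, since keys $(i,i^2)$ already permit exact lookup by a dot product.

## 5 Discussion and Final Remarks

**Take-Home Messages.** With hard attention, masking lets each coordinate store asymptotically one nat per token per layer, and no more. Beyond a constant encoder depth, the decoder needs to attend to the input only once. Under dot-product attention, masking is strictly stronger than writing down the position itself.

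Our results concern exact arithmetic. The summaries have $\Theta(n)$ bits, as any lossless summary must in the worst case. The constant $C$ is large, so Theorem 4.1 is sharp only asymptotically. We do not know whether two encoder layers suffice for a single read, and we do not claim that the exponent $1/5$ is optimal.

## A Roadmap

Appendix B proves Theorem 4.1, with the arithmetic on positions deferred to Section B.3. Appendix C builds the decoder of Theorem 4.2. Appendices D and E prove Theorems 4.3 and 4.4.

## B Results on Masked Encoders

### B.1 The Lower Bound

**Lemma B.1.** *For a masked encoder of depth $L$ there is an integer $C_0$ such that, at all positions up to $N$, every output coordinate lies in $(C_0\Lambda_N^L)^{-1}\mathbb Z\cap[-C_0,C_0]$. The same holds for any fixed summary.*

*Proof.* We use induction on the layers. There are finitely many symbol embeddings. A rational affine map changes the bound and the common denominator by constant factors, and the activations introduce no denominators. An attention head preserves the bound on its values and divides their sum by an integer at most $N$. That integer divides $\Lambda_N$. ∎

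A lossless summary therefore satisfies $m^{N-2}\le(2C_0^2\Lambda_N^L+1)^r$. Take logarithms, divide by $N$ and let $N\to\infty$. This gives $\ln m\le rL$.

The lemma also shows that no masked encoder outputs $2^{-i}$, or the reciprocal of the $i$-th prime, at every position $i$.

### B.2 Construction of the Encoder

A *feature* is a function $v:\{1,2,\dots\}\to\mathbb Q$ such that a one-head masked encoder writes $v(i)$ in a fixed coordinate at position $i$, on every input. New features go into unused coordinates, and the residual connections retain the old ones. A *pointer* is a function $x$ with positive integer values such that $1/x$ is a feature and $x(i)\le i$ for all large $i$.

**Basic operations.** The embedding supplies the features $1$ and $[i=1]$. Uniform attention to the latter gives $1/i$. Thus $i$ and all positive integer constants are pointers.

Features are bounded. If $|v|\le U$ and $\beta\in\{0,1\}$, then
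$$\beta v=U\sigma(v/U+\beta-1)-U\sigma(-v/U+\beta-1).$$
So an FFN can multiply a feature by a bit, and hence make case distinctions.

For a pointer $x$ and a constant $c$, the indicator $[x=c]$ is a piecewise linear function of $1/x$, so it is a feature. Taking $x=i$, one FFN can alter a feature at any finite set of positions. **It therefore suffices to verify each construction for large $i$.**

**Lemma B.2.** *Let $x,y$ be pointers and $v$ a feature. The hypotheses below need only hold for large $i$.*

*(a) $v\circ x$ is a feature. The functions $y\circ x$, $\lceil x/y\rceil$ and $a(i)=\min\{j:j(j+1)\ge i\}$ are pointers.*

*(b) If $x\le a$, then $v/x$ is a feature.*

*(c) Let $\bar x,\bar y$ be tuples of pointers, $P$ an integer polynomial and $\beta$ a Boolean feature. Put*
$$J(i)=\{j\le i:\ \beta(j)=1,\ P(\bar x(i),\bar y(j))=0\}.$$
*Then $[J\neq\emptyset]$ is a feature and $\max(|J|,1)$ is a pointer. If $J(i)$ is a singleton, its element is a pointer. In particular, an integer polynomial in pointers with values in $[1,i]$ is a pointer.*

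*(d) The indicator of the powers of $4$ is a feature, and $\lambda(i)=\lfloor\log_4i\rfloor+1$ is a pointer. If $x\le\lambda$, then $2^{x-1}$ is a pointer.*

*(e) The indicator of the primes is a feature. If the $x(i)$-th prime is at most $i$, then it is a pointer.*

*The number of additional layers is bounded by an absolute constant, except in (c). There it depends only on the degree of $P$ and its number of variables.*

We prove the lemma in Section B.3. Here we use it to prove the upper bound of Theorem 4.1.

**Parameters.** Let $M=8^e$, where $e$ is the least positive integer with $M^r\ge m$. Let $K=\lfloor\ln M\rfloor+1$, so that $K\le(\ln m)/r+\ln8+1$. Since $K>\ln M$, we can fix a rational $\gamma$ with
$$\ln4<\gamma<\frac{K\ln4}{\ln M}.\tag{1}$$
Give each letter $\alpha$ its own digit vector $(\delta_1(\alpha),\dots,\delta_r(\alpha))\in\{0,\dots,M-1\}^r$. The two markers get the zero vector.

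**Running averages.** With $K$ layers of uniform attention, compute the features
$$H_1(i)=\frac1i,\qquad H_{t+1}(i)=\frac1i\sum_{j\le i}H_t(j)\quad(1\le t<K).$$
For every prime $p$,
$$\operatorname{ord}_pH_t(j)\ge0\ \text{ for } j<p,\qquad \operatorname{ord}_pH_t(p)=-t.\tag{2}$$
The first statement holds because all divisions involved are by integers below $p$. The second follows by induction on $t$. In the sum defining $H_{t+1}(p)$, only the last term has negative valuation, and the sum is then divided by $p$.

**Assigning slots.** Let $\ell(i)=\lceil\gamma\lambda(i)\rceil$. Start a new block at each position $j$ that is a power of $4$ or a multiple of $\ell(j)$. Then $\ell$ is constant on each block, and the block has length at most $\ell$. Define
$$\rho(i)=\#\{\text{block starts}\le i\},\qquad u(i)=\#\{j\le i:\rho(j)=\rho(i)\},$$
$$k(i)=\lceil u(i)/K\rceil,\qquad t(i)=u(i)-K(k(i)-1)\in[1,K].$$
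Divisibility of $i$ by $\ell(i)$ is tested by the equation $i=\ell(i)\,j$. So all these functions are pointers, by parts (a), (c) and (d). Let $p(i)$ be the $\rho(i)$-th prime. The triple $(p(i),t(i),k(i))$ determines $\rho(i)$ and $u(i)$, and hence $i$.

Counting block starts between consecutive powers of $4$ gives
$$\rho(i)=\sum_{j\le i}\frac1{\ell(j)}+O(\log i)\sim\frac{\ln4}{\gamma}\cdot\frac{i}{\ln i}.$$
Therefore $p(i)\sim(\ln 4/\gamma)\,i$. Also $k\le\ell/K+1$, so $M^{k(i)}=O\big(i^{\gamma\ln M/(K\ln4)}\big)$. By (1), there is an $i_0$ such that
$$M^{k(i)}<p(i)\le i\qquad(i\ge i_0).\tag{3}$$
In particular, $p$ is a pointer by (e).

**Weights.** Put
$$w(i)=M^{-k(i)}H_{t(i)}(p(i))\quad(i\ge i_0),\qquad w(i)=M^{-i}\quad(i<i_0).$$
This is a feature. One lookup as in (a) fetches the whole vector $(H_1,\dots,H_K)$ from position $p(i)$, and an FFN selects entry $t(i)$. By (3) we have $2^{ek(i)}\le i^{1/3}$. So $2^{ek}$ is a pointer by (d), and it is eventually at most $a$. Three applications of (b) divide by $M^k=(2^{ek})^3$.

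An FFN now forms the products $\delta_\nu(s_i)w(i)$ from the letter indicators. A last layer of uniform attention produces the summary
$$\xi_\nu=\frac1N\sum_{i\le N}\delta_\nu(s_i)\,w(i),\qquad\nu=1,\dots,r.$$
Apart from the $K$ averaging layers, we used a fixed list of operations in which $K$, $e$ and $\gamma$ enter only as coefficients. The depth is thus at most $K$ plus an absolute constant.

**Decoding.** Fix $\nu$ and let $S=N\xi_\nu$. Group the positions $i_0\le i\le N$ by the pair $(p(i),t(i))$. Process the groups in decreasing lexicographic order, subtracting each group's terms from $S$ once its digits are known.

Consider the group $(p,t)$, and let $k^*$ be its largest value of $k$. At its turn,
$$S=H_t(p)M^{-k^*}Z+S',\qquad Z=\sum_{i\text{ in the group}}\delta_\nu(s_i)M^{k^*-k(i)}.$$
Each term of $S'$ has a smaller prime, or the same prime and a smaller $t$, or a position below $i_0$. By (3), $p$ is odd, so it does not divide $M$. Then (2) gives $\operatorname{ord}_pS'>-t$, and hence
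$$Z\equiv S\,M^{k^*}/H_t(p)\pmod p .$$
The values $k(i)$ in the group are distinct and lie in $[1,k^*]$. So $0\le Z<M^{k^*}<p$ by (3), and the congruence determines $Z$. Its base-$M$ digits are the digits of the group.

After the last group, what remains is $\sum_{i<i_0}\delta_\nu(s_i)M^{-i}$, which determines the remaining digits. All numbers involved have $O(N)$ bits by Lemma B.1, so decoding takes polynomial time. This proves Theorem 4.1. ∎

### B.3 Technical Lemmas

We now prove Lemma B.2. A *score* is a finite sum $\sum_\nu q_\nu(i)k_\nu(j)$ of products of features. One head averages any tuple of features over the maximizers $j\le i$ of a score.

**Proof of (a).** Averaging $[j=c+1]$ over the positions $j>c$ gives $1/(i-c)$. So $1/(j-1)$ and $1/(j-2)$ are features, with arbitrary initial values. For $j\ge3$, consider the following two triples of functions.

| $G(j)$ | $A(j)$ | $B(j)$ |
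|---|---|---|
| $j$ | $\dfrac2{j-2}$ | $\dfrac1{(j-2)(j-1)}$ |
| $j(j+1)$ | $\dfrac3{j-2}$ | $\dfrac1{(j-2)(j-1)j}$ |

By partial fractions, $A$ and $B$ are features. In both rows,
$$\mu_j:=B(j)-B(j+1)>0,\qquad A(j)-A(j+1)=\mu_jG(j).$$
Choose the values of $A$ and $B$ at $j=2$ and then at $j=1$ so that these relations hold for all $j\ge1$.

With $x=x(i)$ and $y=y(i)$, use the score
$$F(j)=\frac{A(j)}x-\Big(\frac1y-\frac1{2i(i-1)}\Big)B(j).$$
Then
$$F(j+1)-F(j)=\frac{\mu_j}{x}\big(\theta-G(j)\big),\qquad\theta=\frac xy-\frac x{2i(i-1)}.$$
For large $i$ we have $xy\le i^2<2i(i-1)$, so $(x-1)/y<\theta<x/y$. Since $G$ is increasing and integer-valued, the unique maximizer of $F$ is the least $j$ with $G(j)\ge x/y$. This $j$ is at most $x\le i$, so it is visible.

Reading $v(j)$ or $1/j$ there gives $v\circ x$, $\lceil x/y\rceil$ and $a$. Taking $v=1/y$ in $v\circ x$ gives $y\circ x$. ∎

**Equality and counting.** Let $\psi(1)=2$ and $\psi(j)=1/(j-1)$ for $j\ge2$. Both $\psi(j)$ and $\psi(j)/j$ are features. By (a), for pointers $x=x(i)$ and $y=y(j)$, the expression
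$$E(x,y)=-\Big(\frac1x-\frac1y\Big)\big(\psi(x)-\psi(y)\big)$$
expands to a score. It is nonpositive and vanishes exactly when $x=y$.

Given any nonpositive score, set the key at position $1$ to zero and average $[j=1]$. This shows that
$$1+\#\{2\le j\le i:\text{the score vanishes at }j\}\tag{4}$$
is a pointer. Adding $\beta(j)-1$ to the score beforehand restricts the count to $\beta(j)=1$. We can also subtract one from a pointer $x$, since $1/\max(x-1,1)=\sigma(\psi(x))$.

**Coordinates.** Apply (4) to the equation $\lceil j/2\rceil=\lceil i/2\rceil$. For $i\ge3$ the result is $2$ if $i$ is odd and $3$ if $i$ is even. So $o(i)=[i\text{ is odd}]$ is a feature.

Call $a(i)$ the *row* of $i$. Row $a$ is the interval $(a(a-1),a(a+1)]$, which has $a$ positions of each parity. Let $b(i)$ be the number of odd $j\le i$ in the row of $i$. This is a pointer by (4), and
$$i=a(i)(a(i)-1)+2b(i)-o(i),\qquad1\le b(i)\le a(i).\tag{5}$$
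Every pair $(a,b)$ with $1\le b\le a$ occurs in row $a$.

**Proof of (b).** Fix a parity. Give each position $j$ of that parity the score $E(i,j)$ and the value $v(j)$. Give every other position the score $E(\max(x(i)-1,1),a(j))$ and the value $0$.

Suppose $i$ has the fixed parity and $2\le x(i)\le a(i)$. Then row $x(i)-1$ lies entirely before $i$. The maximizers are $i$ itself and the $x(i)-1$ positions of the other parity in that row. So the average is $v(i)/x(i)$.

Do this for both parities, and select by cases, returning $v(i)$ when $x(i)=1$. ∎

**Proof of (c).** Let $D=2\deg P$. By (5), each pointer $x_\nu$ in $\bar x$ equals $a_\nu(a_\nu-1)+2b_\nu-o_\nu$, where $a_\nu,b_\nu,o_\nu$ are the compositions of $a,b,o$ with $x_\nu$. For large $i$ we have $b_\nu\le a_\nu\le a(i)$. Put
$$\eta=\prod_\nu(a_\nu b_\nu)^{-2D}>0.$$
Let $R$ be a monomial of degree at most $D$. Then $\eta R(\bar x)$ is a linear combination of products of Boolean features and nonpositive powers of the $a_\nu$ and $b_\nu$. It is a feature by repeated use of (b). Define $\eta'$ in the same way for $\bar y$. Then
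$$-\eta(i)\,\eta'(j)\,P(\bar x(i),\bar y(j))^2+\beta(j)-1$$
is a nonpositive score whose zero set is $J(i)$.

If $J(i)$ is a singleton, we read $1/j$ there. In general, (4) gives $1+|J(i)\setminus\{1\}|$. To decide whether $1\in J(i)$, apply the same count to the polynomial $P(\bar x,\bar y(1))$, which does not involve $j$. A case distinction then yields $[J\ne\emptyset]$ and $\max(|J|,1)$.

For the last assertion, take $P=R(\bar x)-j$, where $R$ is the given polynomial. The number of operations does not depend on the coefficients of $P$. ∎

**Proof of (d).** A number $z$ is not a power of two exactly when $z=f(2f'+1)$ for positive integers $f,f'$. Both are then less than $z$. Hence $i$ is a power of $4$ exactly when $i=a(i)^2$ and no $j\le i$ satisfies
$$a(i)=a(j)(2b(j)+1)\quad\text{or}\quad a(i)=b(j)(2a(j)+1).$$
These conditions are tested by (c). Counting the powers of $4$ gives $\lambda$. The unique power of $4$ with $\lambda(j)=x(i)$ is $j=4^{x(i)-1}$, and its row is $2^{x(i)-1}$. ∎

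**Proof of (e).** There are about $i\ln i$ pairs of integers with product at most $i$, too many to give each its own position. We instead let a position supply a divisor and a small correction to an approximate quotient. Define the pointers
$$g(j)=2^{\lambda(j)-1},\quad f(j)=\Big\lceil\frac j{4g(j)}\Big\rceil,\quad d(j)=j-4g(j)(f(j)-1),\quad q(j)=\Big\lceil\frac{g(j)}{d(j)}\Big\rceil,$$
$$h(i)=\lceil g(i)/2\rceil,\qquad z(i)=\lceil i/h(i)\rceil .$$
Note that $g(j)^2\le j<4g(j)^2$. We claim that a large $i$ is composite if and only if there are $j\le i$ with $d(j)\ge2$ and $\kappa\in\{0,\dots,35\}$ such that
$$i=d(j)\,\big(z(i)q(j)-36(f(j)-1)+9g(j)-\kappa\big).\tag{6}$$

If (6) holds, then $d(j)$ divides $i$ and $2\le d(j)\le4\sqrt i<i$. So $i$ is composite.

Conversely, let $i$ be large and composite, and write $h=h(i)$ and $z=z(i)$. Then $h$ is a power of two divisible by $4$, and $4h^2\le i<16h^2$. So $z\le16h$, and $i$ has a divisor $d_0$ with $2\le d_0<4h$. Put $q_0=\lceil h/d_0\rceil\le h$. Since
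$$(z-1)(q_0-1)\le i/d_0\le zq_0,$$
the integer $zq_0-i/d_0$ lies in $[0,17h)$. Write it as $36c+\kappa$ with $0\le\kappa\le35$. Then $0\le c<h/2$.

Take $j=h^2+4hc+d_0$. We have $h^2<j<3h^2<i$. Hence $g(j)=h$, $f(j)=h/4+c+1$, $d(j)=d_0$ and $q(j)=q_0$. Substituting these values gives (6).

Thus $36$ applications of (c) test primality. One more counts the primes up to each position, and another selects the prime at which this count equals $x(i)$. ∎

## C Completeness with One Read

**Lemma C.1.** *Let $\Phi(s)=(1/N,\xi_1,\dots,\xi_r)$ be a computable injective map from words to rational vectors, and suppose that a read returns $\Phi(s)$. Then every recursively enumerable language is accepted by a one-layer decoder with one read.*

*Proof.* Set the values of the decoder-decoder attention to zero. The decoder vector holds a constant coordinate, a one-hot control state and finitely many registers. The switch is the indicator of a reading state. A read adds $\Phi(s)$ to empty registers through the residual connection. Any positional encoding of the decoder goes to an unused coordinate.

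**Instructions.** Let $f,f'$ be affine functions of the registers. A control state can perform the update $c\leftarrow c+\sigma(f)-\sigma(f')$. It can also branch on $\sigma(f)$ when this value is $0$ or $1$. The FFN implements both, because the product of $\sigma(f)$ with a state indicator $\beta$ is $\sigma(\sigma(f)+\beta-1)$. For $c\in[0,1]$, taking $f'=c$ gives the assignment $c\leftarrow\sigma(f)$.

Following Siegelmann and Sontag, store a stack of bits $b_1b_2\dots$ as $c=\sum_j(2b_j+1)4^{-j}$. The nonemptiness test is $\sigma(4c)$, and the top bit is $\sigma(4c-2)$. Pushing or popping a known bit is an affine map. So the decoder can run any multitape Turing machine with constant overhead.

**Comparisons.** Suppose the machine holds a dyadic number $\theta$ and an integer $\ell$ with $|\xi-\theta|\ge2^{-\ell}$, where $\xi$ is an entry of $\Phi(s)$. It loads the integer part of $\theta$ into one register by unit steps. It loads the fractional part into another by steps $c\leftarrow(c+\text{bit})/2$.

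In a third register it sets $c\leftarrow\sigma(\frac12+\xi-\theta)$, and then repeats $c\leftarrow\sigma(2c-\frac12)$ for $\ell$ steps. Each step doubles $c-\frac12$ until it saturates, so the result is $[\xi>\theta]$. The machine branches on this bit and clears the three registers.

**Recovering the input.** For $k=1,2,\dots$, compare $1/N$ with a short dyadic number in the middle third of $(\frac1{k+1},\frac1k)$. The first $k$ for which $1/N$ is larger equals $N$.

Next compute integers $D,U$ such that all entries of $\Phi$ on words of this length lie in $D^{-1}\mathbb Z\cap[-U,U]$. Find each entry by binary search, with dyadic thresholds in the middle thirds of the gaps of this grid. Finally invert $\Phi$, and run the Turing machine for the language on $s$. ∎

*Proof of Theorem 4.2.* Use the encoder of Section B.2 with $r=\lceil\ln m\rceil$, padded with unused coordinates to the width of the decoder. Its last position holds $1/N$ and the summary, which together form $\Phi(s)$. The last FFN makes the value vector equal to $(1,\Phi(s))$ at the end marker and zero elsewhere. The score is the indicator of the end marker.

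In the unmasked case, Lemma C.1 applies directly. In the masked case, a read returns zero until the end marker is visible. The decoder branches on the leading entry and doubles its waiting time after each zero, so it makes $O(\log n)$ reads.

By Lemma B.1 we may take $U=C_0$ and $D=C_0\Lambda_N^L=2^{O(N)}$. With the decoding procedure of Section B.2, recovering $s$ takes polynomially many steps. ∎

## D Results on One-Layer Encoders

*Proof of Theorem 4.3.* Let $n=4T$ and $u\in\{\mathtt{ab},\mathtt{ba}\}^T$. In the input $uu$, pair $k$ occupies positions $2k$ and $2k+1$. A position has one of four *types*, given by the orientation of its pair and its place in the pair. An encoder output depends only on the current symbol and the symbol counts of the prefix. So reversing a pair changes no output outside that pair.

**Form of the encoder outputs.** Put
$$\tau(k)=\Big(\frac1k,\ \frac1{k+1},\ \frac1{2k-1},\ \frac1{2k+1}\Big).$$
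For $k\ge2$, each head attends to all occurrences of a set of symbols that depends only on the current symbol. The counts of the start marker, the current letter and the other letter are $(1,k,k-1)$ or $(1,k,k)$.

If the set is a singleton, the head's output is constant. Otherwise it is an affine function of $k$ divided by one of $k$, $k+1$, $2k-1$, $2k$, $2k+1$. For each type, it is therefore affine in $\tau(k)$.

A rational function of $k$ eventually stays in one linear piece of the activation. By induction through the FFN, there is a $k_0$ such that, for each type and all $k\ge k_0$, the keys and values offered to the decoder are affine in $\tau(k)$.

Consequently, a decoder query scores each type by a function $c_0+\langle c,\tau(k)\rangle$. The numerator of its derivative has degree at most $6$. So the function is constant or has at most six critical points in $[1,\infty)$.

**Good indices.** Fix pair $k$ to be $\mathtt{ab}$ when $k\equiv0\pmod{100}$ and $\mathtt{ba}$ when $k\equiv1\pmod{100}$. Let $z=T^{0.79}$. Call any other $k\in[k_0+200,T-200]$ *good* if none of $k$, $k+1$, $2k-1$, $2k+1$ has a prime factor above $z$.

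By Mertens' theorem, the last condition excludes at most
$$4\sum_{z<p\le2T+1}\Big(\frac Tp+1\Big)=\Big(4\ln\frac1{0.79}+o(1)\Big)T<0.943\,T$$
indices. So at least $T/30$ indices are good when $T$ is large.

The *signature* of a set $X$ of good indices is $\big(|X|,\sum_{k\in X}\tau(k)\big)$. Its entries lie in $[0,T]$, and all signatures share a common denominator at most $(2T+1)^z$. The number of signatures is therefore at most $W=2^{O(z\log T)}$.

**Choice of the word.** Call a set $F$ of good indices *flexible* for $u$ if the pairs in $F$ can be oriented differently without changing the signature of $\{k\in F:\text{pair }k\text{ is }\mathtt{ba}\}$.

Orient the good pairs uniformly at random, and the remaining unfixed pairs arbitrarily. At most $W$ subsets of $F$ have a signature shared by no other subset. So $F$ fails to be flexible with probability at most $W2^{-|F|}$. Consider two families of sets.

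- (I) Sets that omit at most $T/1000$ good indices. There are at most $2^{0.012T}$ of them, each of size at least $0.032\,T$.
- (II) Sets of size at least $T^{0.795}$ that consist of all good indices in an interval. There are at most $T^2$ of them.

By a union bound, for large $T$ some $u$ makes every set in both families flexible. Fix this $u$.

**Finding unobserved pairs.** Suppose $uu$ is accepted after $R$ reads. These involve $O(R)$ queries. For each query, mark the critical points of its nonconstant score functions. In the masked case, also mark the index of the last visible pair. Delete the good indices within distance $200$ of a mark. This removes $O(R)$ indices.

In the unmasked case, suppose $R\le cT$ for a small enough constant $c>0$. Then the surviving indices form a set $F$ in family (I).

In the masked case, suppose $R\le n^{1/5}$. The marks divide the surviving indices among $O(R+1)$ intervals. One interval holds $\Omega(T^{0.8})$ of them, and these form a set $F$ in family (II).

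In either case, flexibility gives a word $u'\ne u$ that differs from $u$ only on $F$ and has the same signature there.

**The two runs agree.** We show that each of the queries above has the same answer on $u'u$ as on $uu$. The pairs of $F$ are either all invisible to the query or all visible. In the first case there is nothing to prove.

In the second case, take $k\in F$ and any type. Fixed, visible positions of that type occur on both sides of pair $k$, within $100$ pairs of it. If the type's score is constant, these positions attain it. If not, the score is strictly monotone on this range, so one of these positions scores strictly more than that type would score at $k$.

It follows that the maximum score is attained outside $F$ and is the same on both words. The maximizers outside $F$ also agree. Inside $F$, the maximizers are all positions of the types whose score is constant and maximal. The values are affine in $\tau(k)$, so the number of these positions and the sum of their values are determined by $F$ and the signature. The answers are therefore equal.

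By induction over the queries, the decoder has the same run on both words up to acceptance. It accepts $u'u\notin\mathrm{COPY}$, a contradiction. ∎

## E Results on Scalar Encodings

Let $\mathcal P$ be a partition of $\mathbb R$ into intervals, called *cells*, with single points allowed. For a cell $I$ and a symbol $\alpha$, the *class* $(I,\alpha)$ of a word is $\{\varphi_i\in I:s_i=\alpha\}$. The *profile* of the word on $\mathcal P$ lists the size, sum, minimum and maximum of every nonempty class.

**Lemma E.1.** *For each Transformer with a scalar encoding there is a constant $B$ with the following property. Every word $s$ has a partition into at most $B$ cells such that all words with the same profile as $s$ produce the same decoder run.*

*Proof of Theorem 4.4.* The implications $2\Rightarrow1\Rightarrow3$ are immediate.

**$3\Rightarrow4$.** Suppose every tail contains a coincidence. Take a Transformer accepting $\mathrm{COPY}$, with its constant $B$. Choose $B$ disjoint intervals of positions after the start marker. Each should contain a coincidence $(X,Y)$ that avoids its first two and last two positions.

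Build a word $u$ covering these intervals. Begin and end each interval with $\mathtt{ab}$, put $\mathtt b$ on each set $X$, and put $\mathtt a$ everywhere else. Apply Lemma E.1 to $uu$.

Since $\varphi$ is monotone, at most $B-1$ of the intervals have values in more than one cell. In one of the others, move the letters $\mathtt b$ from $X$ to $Y$. The coincidence preserves the sizes and sums of all classes. The copies of $\mathtt{ab}$ at the two ends preserve the minima and maxima. So a word $u'u\notin\mathrm{COPY}$ is accepted, a contradiction.

**$4\Rightarrow2$.** We may assume $i_0\ge2$. By strict monotonicity, an FFN computes $[i=c]$ from $\varphi_i$ for each $c<i_0$, and hence $[i\ge i_0]$. Uniform attention to the indicators $[i=c][s_i=\alpha]$ gives $1/N$ and identifies the symbols before position $i_0$.

For each letter $\alpha$, let $X_\alpha=\{i\ge i_0:s_i=\alpha\}$. One further layer averages $([i=1],\varphi_i)$ over $\{1\}\cup X_\alpha$. The result determines the size and the $\varphi$-sum of $X_\alpha$. These determine $X_\alpha$, since two different sets with the same size and sum yield a coincidence once their intersection is removed.

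Every position now holds the same computable, injective vector $\Phi(s)$. Lemma C.1 completes the argument.

**Powers.** For $k>0$, the $2^T$ subsets of $[1,T]$ have only polynomially many pairs of size and $i^k$-sum. For $k<0$, the $2^{T^2}$ subsets of $\{2^x3^y:0\le x,y<T\}$ have only $2^{O(T)}$ such pairs. So a coincidence exists in both cases. Multiplying its positions by a large integer moves it into any tail.

For $\varphi_i=i$, apply Lemma E.1 to $(\mathtt{aba\,baab\,aba})^B$, which does not contain $\mathtt{bb}$. One of its $B$ factors lies in a single cell. Replacing the middle $\mathtt{baab}$ of that factor by $\mathtt{abba}$ preserves the profile and creates $\mathtt{bb}$. ∎

### E.1 Technical Lemmas

*Proof of Lemma E.1.* Fix $s$. For each layer we construct a partition $\mathcal P$ of bounded size and vector-valued functions $g_\alpha$ that are affine on its cells. They will satisfy the following invariant: on every word $s'$ with the same profile as $s$ on $\mathcal P$, the layer's output at position $i$ is $g_{s'_i}(\varphi_i)$. For the embedding, one cell suffices.

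Assume the invariant for some layer, and consider any query to its outputs. On each class the score is affine in $\varphi_i$. So the maximizers within a class are its minimum, its maximum, or the whole class. The values are affine as well. This has two consequences.

1. The answer to the query is the same on all words with the profile of $s$.
2. The answer depends on the query only through the ordering, with ties, of the scores of the class minima and maxima. There are at most $2(m+2)|\mathcal P|$ such scores.

In the next layer, a head's query at symbol $\alpha$ and encoding value $x$ is $Qg_\alpha(x)$. On each cell, the scores in (2) are affine in $x$. Two of them either agree on the whole cell or cross at most once.

Cut the cells at all these crossings, for all heads and symbols, making each crossing a cell of its own. By (2), every attention output is now constant on each cell, for each symbol. Adding the residual gives an affine function. The FFN introduces a bounded number of further breakpoints per cell and symbol, and we cut at those too.

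The size of the new partition is bounded in terms of $|\mathcal P|$ and the network. Equal profiles on the new partition imply equal profiles on $\mathcal P$. So by (1), the invariant holds for the next layer.

After the last encoder layer, (1) applies to every query the decoder can make. The decoder runs therefore agree at every step. ∎
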